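# Quantum capacity of a channel or its complement is positive unless the two are equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Datta showed that a random quantum channel with unequal output and environment dimensions almost surely sends quantum information to its receiver or to its environment. We determine all finite-dimensional channels that send it to neither. The quantum capacities of a channel and of its complement both vanish if and only if the channel is both degradable and anti-degradable, that is, self-complementary up to input-independent ancillas. For every other channel, $O(D\log D)$ copies of the channel or of its complement have positive coherent information, where $D$ is the sum of the output and environment dimensions. In particular, a more capable channel has zero quantum capacity only if it is anti-degradable. A single copy does not suffice: we construct a qubit-input channel whose coherent information is zero on every input, although both the channel and its complement have positive quantum capacity.

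## 1 Introduction

A quantum channel divides its input between a receiver and an environment. The receiver's share is described by a completely positive and trace-preserving map $\Phi$, and the environment's share by a complementary channel $\Phi_c$. The best rate of reliable quantum communication to the receiver depends on both shares. By the theorem of Lloyd, Shor and Devetak [1], this *quantum capacity* is

$$\mathcal Q(\Phi)=\sup_{n\ge1}\frac{\mathcal Q^{(1)}(\Phi^{\otimes n})}{n},\tag{1}$$

where the *coherent information* is defined in terms of the von Neumann entropy $S$ by

$$\mathcal Q^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)].\tag{2}$$

It is hard to tell from these formulas when the capacity is zero. Anti-degradable channels and PPT channels have zero capacity [2], but Zhu and Wang recently found a zero-capacity channel of neither kind [3]. Moreover, arbitrarily many copies may be needed before the coherent information becomes positive [4], even within the family of qubit depolarizing channels [5].

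More is known when a channel and its complement are considered together. Building on the perturbative criteria of [6, 7], Singh and Datta proved that one of the two almost surely has positive coherent information if the Stinespring isometry is Haar random and the output and environment dimensions differ [8]. Exceptions exist. If the receiver and the environment can each simulate the other, then no-cloning forces both capacities to vanish. We ask whether there are any other exceptions.

The answer is known to be no in some special cases. If $\Phi$ is degradable, this follows from Petz's theorem on equality in data processing [9]. If both channels are PPT, then both are entanglement breaking [10, 11]. Singh and Datta extended the latter result to tripartite pure states from which Alice can distill entanglement with neither partner, provided that she has two-way classical communication with at least one of them [12]. They also observed that their characterization fails when both links are one-way, which is the setting relevant to Eq. (1). Finally, within a family of convolution channels with pure environments, zero capacity is known to imply self-complementarity [13]. In this paper, we answer the question for all finite-dimensional channels.

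### 1.1 Summary of main results

We prove that $\mathcal Q(\Phi)=\mathcal Q(\Phi_c)=0$ holds exactly when $\Phi$ is both degradable and anti-degradable, and we describe these channels explicitly (Theorem 3.2). A condition on two regularized capacities is thus equivalent to the feasibility of two semidefinite programs. When the condition fails, positive coherent information appears for $\Phi$ or for $\Phi_c$ at block length

$$N(D):=\lfloor 2D\log_2D\rfloor+4D,\tag{3}$$

where $D$ is the sum of the output and environment dimensions. By [5], no bound depending only on dimensions exists for a channel considered on its own. Our theorem does not say which of the two capacities is positive, or how large it is.

It follows that no-cloning is the only obstruction to quantum communication through a more capable channel (Corollary 3.3). We also characterize the tripartite pure states that are undistillable when both links are one-way, the configuration not covered by [12] (Corollary 3.5).

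In contrast to the generic result of [8], these statements require more than one copy. We exhibit a qubit-input channel whose output and environment have the same entropy for every input, while two copies of the channel and two copies of its complement both have positive coherent information (Theorem 3.6).

### 1.2 Outline

Section 2 fixes notation and recalls two known lemmas. Section 3 presents the results, and Section 4 lists open questions. The entropic rigidity theorem behind the classification is proved in Appendices A and B. The example is constructed in Appendix C.

## 2 Prerequisites

All spaces are finite-dimensional, and $\mathcal M_d$ denotes the complex $d\times d$ matrices. Logarithms are natural unless a base is shown. We write $S(M)=-\operatorname{Tr}M\log M$ for every $M\geq0$, normalized or not. Transposition is denoted by $\top$, and a channel $\Phi$ is *PPT* if $\top\circ\Phi$ is completely positive.

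Two completely positive maps are *complementary* if they are the two partial traces of $X\mapsto VXV^\dagger$ for some operator $V$ into a bipartite space. We always restrict the output space of a map $\Phi$ to the support of $\Phi(\mathbb 1)$, so that $\Phi(R)>0$ whenever $R>0$. The output dimensions of $\Phi$ and $\Phi_c$ are then the minimal dimensions $d_{\rm out}$ and $d_{\rm env}$ of [8], and $\Phi_c$ is unique up to a unitary.

For positive trace-preserving maps $\Phi,\Psi$ on $\mathcal M_d$, we write $\Phi\cong\Psi$ if they differ by a unitary on the output. We call them *equivalent*, and write $\Phi\simeq\Psi$, if there are channels $\mathcal D,\mathcal D'$ with

$$\Psi=\mathcal D\circ\Phi,\qquad \Phi=\mathcal D'\circ\Psi.$$

Thus $\Phi\simeq\Phi_c$ means that $\Phi$ is both degradable and anti-degradable. A channel is *self-complementary* if $\Phi\cong\Phi_c$, and *more capable* if $\mathcal Q(\Phi_c)=0$ [14].

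**Lemma 2.1.** *Two channels are equivalent if and only if there are nonzero completely positive maps $\mathcal N_j$ and full-rank states $\tau_j,\tau_j'$ such that*

$$\Phi\cong\bigoplus_j\mathcal N_j(\cdot)\otimes\tau_j,\qquad \Psi\cong\bigoplus_j\mathcal N_j(\cdot)\otimes\tau'_j.$$

*Proof.* This is the Koashi–Imoto structure theorem for reversible channels, applied to the family of output states. See [15] and [9, Section 4]. ∎

Purifying each $\tau_j$ shows that the complement of $\bigoplus_j\mathcal N_j\otimes\tau_j$ is $\bigoplus_j(\mathcal N_j)_c\otimes\tau_j$. In particular, equivalent channels have equivalent complements.

**Lemma 2.2** ([10, 11]). *If $\Phi$ and $\Phi_c$ are both PPT, then $\Phi\simeq\Phi_c$.*

*Proof.* The Choi matrix of $\Phi$ has rank $d_{\rm env}$, and its output marginal has rank $d_{\rm out}$. For $\Phi_c$ the two numbers are exchanged. The rank of a PPT state is at least the rank of each marginal [16], so $d_{\rm out}=d_{\rm env}$. A PPT state whose rank does not exceed the larger marginal rank is separable [17]. Hence both channels are entanglement breaking, and therefore anti-degradable [18]. ∎

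## 3 Main results

We start from the identity $I_c(\rho;\Phi_c)=-I_c(\rho;\Phi)$. It shows that if both capacities vanish, then $\Phi^{\otimes n}$ and $\Phi_c^{\otimes n}$ have the same output entropy on every input, for every $n$. From this equality of numbers we have to construct channels that convert one output into the other. Petz's theorem does not apply, since no such channel is given in either direction. We proceed in three steps.

- As in [6, 7], we use the logarithmic singularity of the entropy at a vanishing eigenvalue. We reach the singularity by analytic continuation in the input of one copy, possibly leaving the set of states. The coefficient of the logarithm determines, for the remaining copies $\Lambda=\Phi^{\otimes n}$, the *two-point functions*
$$\beta_m^\Lambda(R,X):=\operatorname{Tr}\big[\Lambda(X)\Lambda(R)^m\Lambda(X)\Lambda(R)^{-m-1}\big],\qquad m=0,1,2,\dots\tag{4}$$
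Here $R>0$ and $X=X^\dagger$. These functions are real and multiplicative under tensor products.

- Differentiating Eq. (4) gives a sum of traces of products of outputs, taken in many different orders. Further copies allow us to isolate one order, up to reversal. De la Salle uses arbitrary matrix coefficients for the same purpose in his work on complete isometries [19]. Here the only coefficients available are outputs of the channel itself.

- The ordered traces determine the family of outputs up to equivalence. This step follows the theory of quantum statistical experiments [9, 20]. Shitov's bound on the length of matrix algebras [21] limits the number of factors, and hence of copies, that we need.

Reversal of the order corresponds to transposition, which no output entropy can detect. This leads to the following result, proved in Appendices A and B.

**Theorem 3.1.** *Let $\Phi:\mathcal M_d\to\mathcal M_{d_1}$ and $\Psi:\mathcal M_d\to\mathcal M_{d_2}$ be channels, and let $N=N(d_1+d_2)$. Suppose that*

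$$S[\Phi^{\otimes N}(\rho)]=S[\Psi^{\otimes N}(\rho)]\quad\text{for all states }\rho\in\mathcal M_d^{\otimes N}.\tag{5}$$

*Then $\Phi\simeq\Psi$ or $\Phi\simeq\top\circ\Psi$.*

For complementary channels, the second alternative implies the first. This gives our main result.

**Theorem 3.2.** *Let $\Phi$ be a finite-dimensional channel and let $N=N(d_{\rm out}+d_{\rm env})$. The following are equivalent.*

1. *$\mathcal Q(\Phi)=\mathcal Q(\Phi_c)=0$.*
2. *$\mathcal Q^{(1)}(\Phi^{\otimes N})=\mathcal Q^{(1)}(\Phi_c^{\otimes N})=0$.*
3. *$\Phi$ is both degradable and anti-degradable.*
4. *$\Phi\cong\bigoplus_j\mathcal N_j\otimes\tau_j$, where the $\tau_j$ are fixed states and $\bigoplus_j\mathcal N_j$ is a self-complementary channel.*

*Proof.* Anti-degradable channels have zero capacity, so (3) implies (1). Pure inputs have zero coherent information, so (1) implies (2) by Eq. (1).

Assume (2). Then Eq. (5) holds with $\Psi=\Phi_c$, so $\Phi\simeq\Phi_c$ or $\Phi\simeq\top\circ\Phi_c$. In the second case there are channels $\mathcal D,\mathcal D'$ with

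$$\top\circ\Phi_c=\mathcal D\circ\Phi,\qquad \top\circ\Phi=(\top\circ\mathcal D'\circ\top)\circ\Phi_c.$$

Both right-hand sides are completely positive. Thus both channels are PPT, and Lemma 2.2 gives (3).

Assume (3), and choose a channel $\Lambda\simeq\Phi$ of smallest output dimension. In any decomposition $\Lambda\cong\bigoplus_j\mathcal L_j\otimes\tau_j$ with nonzero $\mathcal L_j$, all the $\tau_j$ are one-dimensional, since discarding them gives an equivalent channel. We have $\Lambda_c\simeq\Phi_c\simeq\Phi\simeq\Lambda$, so Lemma 2.1 yields

$$\Lambda\cong\bigoplus_j\mathcal L_j,\qquad\Lambda_c\cong\bigoplus_j\mathcal L_j\otimes\tau_j'.$$

Taking complements in the second relation gives $\Lambda\cong\bigoplus_j(\mathcal L_j)_c\otimes\tau'_j$. Hence the $\tau_j'$ are one-dimensional too, and $\Lambda\cong\Lambda_c$. Applying Lemma 2.1 to $\Phi$ and $\Lambda$ now gives (4).

Finally, (4) says that $\Phi$ is equivalent to a self-complementary channel $\mathcal N$. Then $\Phi\simeq\mathcal N\cong\mathcal N_c\simeq\Phi_c$, which is (3). ∎

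When one of the two capacities is already known to vanish, the theorem decides whether the other is positive.

**Corollary 3.3.** *A more capable channel has zero quantum capacity if and only if it is anti-degradable. Otherwise, $\mathcal Q^{(1)}(\Phi^{\otimes N})>0$ for $N=N(d_{\rm out}+d_{\rm env})$.*

Theorem 3.2 also explains the role of the dimensions in [8]. Both capacities can vanish when $d_{\rm out}\ne d_{\rm env}$. For example, take the qubit 50% erasure channel and append a maximally mixed qubit to the unerased output, which gives $d_{\rm out}=5$ and $d_{\rm env}=4$. By (4), padding of this kind is the only way in which such a mismatch can arise. If some $\tau_j$ has dimension greater than one, the outputs do not span $\mathcal M_{d_{\rm out}}$. We thus obtain a statement with no exceptional null set.

**Corollary 3.4.** *Suppose that the outputs of $\Phi$ span $\mathcal M_{d_{\rm out}}$. Then $\mathcal Q(\Phi)+\mathcal Q(\Phi_c)>0$ unless $\Phi$ is self-complementary. In particular, the sum is positive for every such channel with $d_{\rm out}\neq d_{\rm env}$.*

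We next turn to the distillation problem of [12]. Let $D_\to$ denote the entanglement that can be distilled with classical communication from Alice only.

**Corollary 3.5.** *A finite-dimensional pure state $\psi_{ABC}$ satisfies $D_\to(\psi_{AB})=D_\to(\psi_{AC})=0$ if and only if some channel $B\to C$ maps $\psi_{AB}$ to $\psi_{AC}$ and some channel $C\to B$ maps $\psi_{AC}$ to $\psi_{AB}$.*

*Proof.* If the two channels exist, both marginals are anti-degradable states and hence one-way undistillable [22].

Conversely, restrict $A$ to the support of $\psi_A$ and write $|\psi\rangle=(K\otimes V)\sum_i|ii\rangle$, with $K$ invertible and $V$ an isometry into $BC$. Let $\Phi=\operatorname{Tr}_CV(\cdot)V^\dagger$, and let $\rho$ be any state on $n$ inputs. On $n$ copies of $\psi$, Alice applies a filter proportional to $(\rho^\top)^{1/2}(K^{-1})^{\otimes n}$ and announces whether it succeeded. With positive probability, she obtains a purification of $\rho$ sent through $V^{\otimes n}$. Hashing [23] then distills entanglement with Bob if $I_c(\rho;\Phi^{\otimes n})>0$, and with Charlie if $I_c(\rho;\Phi^{\otimes n})<0$. So this quantity always vanishes, and Theorem 3.2 supplies the two channels. ∎

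One copy detects positive capacity in the generic setting of [8], and also in the family studied in [13]. It is therefore natural to ask whether $N$ can be replaced by $1$ in Theorem 3.2. The example in Appendix C shows that it cannot.

**Theorem 3.6.** *There is a channel $\Phi:\mathcal M_2\to\mathcal M_{17}$ with $d_{\rm env}=16$ such that*

$$I_c(\rho;\Phi)=0\ \text{ for every state }\rho,\qquad \mathcal Q^{(1)}(\Phi^{\otimes2})>0,\qquad \mathcal Q^{(1)}(\Phi_c^{\otimes2})>0.$$

## 4 Conclusion

A finite-dimensional channel transmits quantum information to its receiver or to its environment unless each of them can simulate the other. The number of copies needed to detect this can exceed one, but it is bounded in terms of the output and environment dimensions. Several questions remain.

- Can $N(D)$ in Theorem 3.2 be replaced by an absolute constant? Our example excludes only the constant $1$.
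- Is there an explicit lower bound on $\mathcal Q(\Phi)+\mathcal Q(\Phi_c)$ in terms of the dimensions and the error with which $\Phi$ and $\Phi_c$ simulate each other? Our use of analytic continuation gives none.
- Does the equivalence of (1) and (3) hold in infinite dimensions?

## Appendix A. Two-point functions from a logarithmic singularity

Let $A,B$ be positive definite matrices and put $\sigma(s)=A+sB$. By Rellich's theorem [24, Chapter II], its eigenvalues $\mu_k(s)$ and orthonormal eigenvectors $e_k(s)$ can be chosen real-analytic on $\mathbb R$. Set

$$b_{kl}(s)=|\langle e_k(s)|B|e_l(s)\rangle|^2.$$

Since $\mu_k'=\langle e_k|B|e_k\rangle\ge\lambda_{\min}(B)>0$, each $\mu_k$ has exactly one real zero, which is simple and negative. Given $s_0<0$, define

$$I=\{k:\mu_k(s_0)=0\},\qquad \alpha_m(s)=\sum_{k\in I,\ l\notin I}b_{kl}(s)\frac{\mu_k(s)^m}{\mu_l(s)^{m+1}}.\tag{6}$$

The function $\alpha_m$ always vanishes to order at least $m$ at $s_0$.

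**Lemma A.1.** *If $AB\ne BA$, then $s_0$ can be chosen so that, for all $m\ge0$:*

- *$\alpha_m$ vanishes to order exactly $m$ at $s_0$;*
- *$\operatorname{Tr}[B\sigma(s)^mB\sigma(s)^{-m-1}]$ has a pole of order exactly $m+1$ at $s_0$.*

*Proof.* The matrix $B^{-1}A$ is diagonalizable with positive eigenvalues, so the whole space is the direct sum of the kernels $E_s=\ker\sigma(s)$. If $B$ preserves $E_s$, then so does $A$, which equals $-sB$ there. As $A$ and $B$ do not commute, some $E_s$ is not preserved by $B$. Let $s_0$ be the largest such $s$.

The subspace $E=\bigoplus_{s>s_0}E_s$ is invariant under $A$ and $B$. On $E_s$, the matrix $\sigma(s_0)$ acts as $(s_0-s)B$, so it has only negative eigenvalues on $E$. Also, $\dim E$ counts the $\mu_l$ whose zero exceeds $s_0$, that is, those with $\mu_l(s_0)<0$. Hence $E$ is the negative spectral subspace of $\sigma(s_0)$.

Since $B$ preserves $E$, we have $b_{kl}(s_0)=0$ whenever $k\in I$ and $\mu_l(s_0)<0$. Since $B$ does not preserve $E_{s_0}$, we have $b_{kl}(s_0)>0$ for some $k\in I$ and $l\notin I$. Therefore the coefficient of $(s-s_0)^m$ in $\alpha_m$ is

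$$\sum_{k\in I,\ l\notin I}b_{kl}(s_0)\,\mu_k'(s_0)^m\mu_l(s_0)^{-m-1}>0.$$

The trace in the second claim equals $\sum_{k,l}b_{kl}\,\mu_l^m\mu_k^{-m-1}$. Its pole has order at most $m+1$. With the convention $0^0=1$, the coefficient of $(s-s_0)^{-m-1}$ is

$$\sum_{k\in I}\sum_l b_{kl}(s_0)\,\mu_l(s_0)^m\mu_k'(s_0)^{-m-1},$$

which is positive for the same reasons. ∎

Suppose now that Eq. (5) holds for some $N$. The inputs $\rho^{\otimes N}$ give the same identity for one copy. Tensoring with fixed states and rescaling then gives it for all $n\le N$ and all positive semidefinite inputs. From here on, a tilde marks quantities formed from $\Psi$ in place of $\Phi$.

**Lemma A.2.** *Suppose that Eq. (5) holds for some $N\ge3$, and that the outputs of $\Phi$ do not all commute. Then the functions $\beta_0^\Phi,\beta_1^\Phi,\dots$ are linearly independent, and*

$$\beta_m^{\Phi^{\otimes n}}=\beta_m^{\Psi^{\otimes n}}\qquad\text{for all }m\ge0\text{ and }1\le n\le N-1.$$

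*Proof.* Positive definite matrices span $\mathcal M_d$, so there are $R_1,R_2>0$ for which $A=\Phi(R_1)$ and $B=\Phi(R_2)$ do not commute. Choose $s_0$ by Lemma A.1. The rational functions $\beta_m^\Phi(R_1+sR_2,R_2)$ have poles of distinct orders at $s_0$, which proves linear independence.

Define $\tilde\mu_k,\tilde b_{kl},\tilde I,\tilde\alpha_m$ from $\Psi(R_1)$ and $\Psi(R_2)$, using the same point $s_0$. We allow $\tilde I$ to be empty.

For $T>0$ with eigenvalues $t_i$, and Hermitian $Y$ written in an eigenbasis of $T$, the Hessian of the entropy is

$$-\frac{d^2}{dt^2}S(T+tY)\Big|_{t=0}=\sum_{i,j}|Y_{ij}|^2L(t_i,t_j),\qquad L(x,y)=\frac{\log x-\log y}{x-y},$$

where $L(x,x)=1/x$. Fix $n\le N-1$, and fix $R>0$ and $X=X^\dagger$ on $n$ inputs. Let $\lambda_i$ be the eigenvalues of $\Phi^{\otimes n}(R)$ and put $Y=\Phi^{\otimes n}(X)$. For $s>0$, differentiate the entropy identity twice at $R\otimes(R_1+sR_2)$ in the direction $X\otimes R_2$. This gives $F(s)=\tilde F(s)$, where

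$$F(s)=\sum_{i,j,k,l}|Y_{ij}|^2\,b_{kl}(s)\,L\big(\lambda_i\mu_k(s),\lambda_j\mu_l(s)\big).$$

Extend $\mu_k,b_{kl},\tilde\mu_k,\tilde b_{kl}$ holomorphically to a rectangle around $[s_0,1]$, thin enough that the eigenvalues have no non-real zeros in it. Their logarithms continue from $s=1$ through the upper half of the rectangle. So $F$ and $\tilde F$ continue there meromorphically and remain equal.

Near $s_0$, the function $\log\mu_k$ is holomorphic if $k\notin I$. If $k\in I$, it is $\log(s-s_0)$ plus a holomorphic function. A term with $\lambda_i\mu_k\equiv\lambda_j\mu_l$ contains no logarithm, and for such a term $k$ and $l$ are both in $I$ or both outside it. Hence

$$F(s)=F_0(s)+F_1(s)\log(s-s_0),$$

where $F_0$ is meromorphic at $s_0$ and

$$F_1(s)=2\sum_{i,j}\sum_{k\in I,\ l\notin I}\frac{|Y_{ij}|^2\,b_{kl}(s)}{\lambda_i\mu_k(s)-\lambda_j\mu_l(s)}=-2\sum_{m\ge0}\alpha_m(s)\,\beta_m^{\Phi^{\otimes n}}(R,X).$$

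The geometric series converges uniformly near $s_0$. The same decomposition holds for $\tilde F$. Since $\log(s-s_0)$ is not meromorphic at $s_0$, we conclude that $F_1=\tilde F_1$.

Now $\alpha_m$ vanishes to order exactly $m$, and $\tilde\alpha_m$ to order at least $m$. Comparing Taylor coefficients and solving the resulting triangular system gives

$$\beta_m^{\Phi^{\otimes n}}=\sum_{j=0}^m u_{mj}\,\beta_j^{\Psi^{\otimes n}}.\tag{7}$$

The constants $u_{mj}$ depend only on the $\alpha$'s and $\tilde\alpha$'s. In particular, they do not depend on $n$, $R$ or $X$.

Take $n=1$. Since $\beta_0^\Phi,\dots,\beta_m^\Phi$ are independent, so are $\beta^\Psi_0,\dots,\beta^\Psi_m$, and $u_{mm}\ne0$. Next take $n=2$ and evaluate Eq. (7) on product arguments. Multiplicativity gives

$$\sum_{i,j}u_{mi}u_{mj}\,\beta_i^\Psi\otimes\beta_j^\Psi=\sum_ju_{mj}\,\beta_j^\Psi\otimes\beta_j^\Psi.$$

Thus $u_{mm}^2=u_{mm}$, and $u_{mm}u_{mj}=0$ for $j<m$. It follows that $(u_{mj})$ is the identity matrix. ∎

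## Appendix B. Proof of Theorem 3.1

Put $\omega=\Phi(\mathbb 1/d)$. For $r\ge1$, $\delta\in\mathbb R^r$ and Hermitian $X_0,\dots,X_r\in\mathcal M_d$, define the *ordered trace*

$$W(\delta;X)=\operatorname{Tr}\Big[\Phi(X_0)\,\omega^{\delta_1-1}\,\Phi(X_1)\cdots\omega^{\delta_r-1}\,\Phi(X_r)\,\omega^{-(\delta_1+\dots+\delta_r)}\Big].\tag{8}$$

**Lemma B.1.** *If Eq. (5) holds with $N=r+3$, then either $\tilde W=W$ identically or $\tilde W=\overline W$ identically.*

*Proof.* Suppose first that each of the two channels has commuting outputs. Write $\Phi(X)=\operatorname{diag}(\ell_i(X))$ with linear functionals $\ell_i$. Then

$$W(\delta;X)=\sum_i\frac{\ell_i(X_0)\cdots\ell_i(X_r)}{\ell_i(\mathbb 1/d)^{r}}.$$

Up to a nonzero factor depending only on $r$, this is the derivative of $S\circ\Phi$ at $\mathbb 1/d$ in the directions $X_0,\dots,X_r$. The same holds for $\Psi$, so $\tilde W=W$.

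Otherwise, by symmetry, we may assume that the outputs of $\Phi$ do not all commute, so that Lemma A.2 applies.

*Step 1: expansion into words.* Fix positive integers $\delta_1,\dots,\delta_r$, and let $m+1=\sum_q\delta_q$. Let $c\in\{1,2\}$ and $n=c+r\le N-1$. Polarizing $\beta_m$ in its second argument shows that

$$\operatorname{Re}\operatorname{Tr}\big[Y_0T^mY_rT^{-m-1}\big]$$

takes the same value for the two channels. Here $T$ is the $n$-copy output of a positive definite input $\hat R$, and each $Y_p$ is the $n$-copy output of a Hermitian input $\hat X_p$.

Replace $\hat R$ by $\hat R+\sum_{p=1}^{r-1}t_p\hat X_p$ and differentiate once in each $t_p$ at zero. We obtain

$$\sum_w\varepsilon_w\operatorname{Re}\operatorname{Tr}w(T,Y_0,\dots,Y_r)=\sum_w\varepsilon_w\operatorname{Re}\operatorname{Tr}w(\tilde T,\tilde Y_0,\dots,\tilde Y_r),\tag{9}$$

a finite sum with integer coefficients $\varepsilon_w$ that depend only on $m$ and $r$. Each word $w$ begins with $Y_0$, contains every $Y_p$ exactly once, and otherwise consists of integer powers of $T$.

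Give $T$ and each $Y_p$ degree one. Every word then has total degree one. Let $x_p(w)$ be the degree of the part of $w$ to the left of $Y_p$. For every word,

$$x_0=0,\qquad x_r=m+1.\tag{10}$$

The word

$$w_*=Y_0T^{\delta_1-1}Y_1\cdots T^{\delta_r-1}Y_rT^{-m-1}$$

occurs with coefficient one.

*Step 2: isolating $w_*$.* Use the product inputs

$$\hat R=(\mathbb 1/d)^{\otimes c}\otimes\bigotimes_{q=1}^rR_q,\qquad \hat X_p=X_p^{\otimes c}\otimes\bigotimes_{q=1}^rZ_{pq},\qquad Z_{pq}=\begin{cases}Z_q,&p\in\{q-1,q\},\\ R_q,&\text{otherwise},\end{cases}$$

where $R_q>0$ and $Z_q=Z_q^\dagger$ are arbitrary. The trace of each word factorizes over the copies. Let $e$ be the degree of the part of $w$ strictly between $Y_{q-1}$ and $Y_q$. The $q$-th auxiliary copy contributes

$$\operatorname{Tr}\big[\Phi(Z_q)\Phi(R_q)^e\Phi(Z_q)\Phi(R_q)^{-1-e}\big]=\beta^\Phi_{g_q-1}(R_q,Z_q),\qquad g_q(w):=\max\{e+1,-e\}.$$

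By Lemma A.2, the real functions $\prod_q\beta_{g_q-1}(R_q,Z_q)$ are the same for both channels, and they are linearly independent as $(g_1,\dots,g_r)$ varies. Hence Eq. (9) remains true if we drop the auxiliary factors and keep only the words with $g_q(w)=\delta_q$ for all $q$.

We claim that $w_*$ is the only such word. There are two cases for each $q$.

- If $Y_{q-1}$ lies to the left of $Y_q$, then $e+1=x_q-x_{q-1}$, so $g_q\ge x_q-x_{q-1}$.
- If $Y_{q-1}$ lies to the right of $Y_q$, then $-e=x_q-x_{q-1}+1$, so $g_q>x_q-x_{q-1}$.

For a retained word, $\sum_qg_q=m+1=x_r-x_0$ by Eq. (10). So equality holds for every $q$. The letters therefore occur in the order $Y_0,\dots,Y_r$, with $x_q-x_{q-1}=\delta_q$, which means that $w=w_*$.

On the first $c$ copies, the trace of $w_*$ is $W(\delta;X)^c$. We have shown that

$$\operatorname{Re}\tilde W=\operatorname{Re}W,\qquad \operatorname{Re}(\tilde W^2)=\operatorname{Re}(W^2)$$

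for all positive integer vectors $\delta$ and all $X$.

*Step 3: a global choice of conjugation.* These two equalities give

$$(\tilde W-W)(\tilde W-\overline W)=0.$$

For fixed $X$, the left-hand side is a finite linear combination of functions $\delta\mapsto\prod_qt_q^{\delta_q}$ with all $t_q>0$. Distinct functions of this form are linearly independent on the positive integer vectors. So the product vanishes for all real $\delta$. Both factors are real-analytic on the connected space of pairs $(\delta,X)$, and hence one of them vanishes identically. ∎

We need two published results to finish.

- *Shitov* [21, Theorem 3]: the unital algebra generated by any set of $D\times D$ matrices is spanned by the products of at most $2D\log_2D+4D-4$ of them.
- *Takesaki* [25]: let $\omega>0$, and let $\mathcal A$ be a unital $*$-subalgebra of a matrix algebra that is invariant under $P\mapsto\omega^{it}P\omega^{-it}$ for all real $t$. Then there is a unital completely positive $\mathcal A$-bimodule projection onto $\mathcal A$ that preserves $\operatorname{Tr}(\,\cdot\,\omega)$.

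*Proof of Theorem 3.1.* Put $D=d_1+d_2$ and $r=N(D)-3$. Replacing $\Psi$ by $\top\circ\Psi$ conjugates $\tilde W$. By Lemma B.1 we may therefore assume that $\tilde W=W$, since the rest of the proof does not use complete positivity of $\Psi$.

For real $z$ and Hermitian $X$, let

$$A_z(X)=\omega^z\Phi(X)\omega^{-z-1}.$$

Then $A_z(X)^\dagger=A_{-z-1}(X)$ and $A_z(\mathbb 1/d)=\mathbb 1$. Moreover,

$$\operatorname{Tr}\big[A_{z_0}(X_0)\cdots A_{z_r}(X_r)\,\omega\big]=W(\delta;X),\qquad\delta_q=z_q-z_{q-1}.$$

The matrices $A_z(X)\oplus\tilde A_z(X)$ generate a unital $*$-subalgebra $\mathcal C$ of $\mathcal M_D$. The identity is one of the generators, so by Shitov's theorem $\mathcal C$ is spanned by products of exactly $r+1$ generators. The equality $\tilde W=W$ thus gives

$$\operatorname{Tr}(P\omega)=\operatorname{Tr}(\tilde P\tilde\omega)\qquad\text{for all }P\oplus\tilde P\in\mathcal C.\tag{11}$$

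Applying this to $P^\dagger P\oplus\tilde P^\dagger\tilde P$ shows that $P=0$ if and only if $\tilde P=0$. So $\mathcal C$ is the graph of a unital $*$-isomorphism $\theta:\mathcal A\to\tilde{\mathcal A}$ between its two components.

Conjugation by a real power of $\tilde\omega$ permutes the generators of $\tilde{\mathcal A}$. By analyticity, conjugation by imaginary powers also preserves $\tilde{\mathcal A}$. Let $\mathbb E$ be the projection onto $\tilde{\mathcal A}$ given by Takesaki's theorem. The map $\theta^{-1}\circ\mathbb E$ is unital and completely positive, so it is the adjoint of a channel $\mathcal D:\mathcal M_{d_1}\to\mathcal M_{d_2}$. For every $Y\in\mathcal M_{d_2}$, Eq. (11) and the properties of $\mathbb E$ give

$$\begin{aligned}\operatorname{Tr}[Y\,\mathcal D(\Phi(X))]&=\operatorname{Tr}\big[\theta^{-1}(\mathbb E(Y))\,A_0(X)\,\omega\big]\\&=\operatorname{Tr}\big[\mathbb E(Y)\tilde A_0(X)\,\tilde\omega\big]\\&=\operatorname{Tr}\big[Y\tilde A_0(X)\,\tilde\omega\big]=\operatorname{Tr}[Y\Psi(X)].\end{aligned}$$

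Hence $\mathcal D\circ\Phi=\Psi$. Exchanging the two components gives a channel in the opposite direction. ∎

## Appendix C. Proof of Theorem 3.6

**The channel.** Couple the input qubit, with basis $\uparrow,\downarrow$, to a spin one with basis $+,0,-$. Let $P_{3/2}$ and $P_{1/2}$ be the projections onto the two values of the total spin. For $u,v\ge0$, define $G\ge0$ by $G^2=3(uP_{3/2}+vP_{1/2})$. In the ordered basis $({\uparrow}{+};\ {\uparrow}0,{\downarrow}{+};\ {\downarrow}0,{\uparrow}{-};\ {\downarrow}{-})$,

$$G^2=3u\oplus g\oplus g\oplus3u,\qquad g=\begin{pmatrix}2u+v&\sqrt2(u-v)\\ \sqrt2(u-v)&u+2v\end{pmatrix}.$$

The operator $|\xi\rangle\mapsto\sum_mG(|\xi\rangle\otimes|m\rangle)\otimes|m\rangle$ defines the complementary maps

$$\mathcal E_{u,v}(X)=G(X\otimes\mathbb 1_3)G,\qquad\mathcal B_{u,v}(X)=\big(\operatorname{Tr}_1[G^2(X\otimes\mathbb 1_3)]\big)^\top.$$

Both are $SU(2)$-covariant and multiply the trace by $6u+3v$. Hence

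$$\begin{aligned}\Phi&=\tfrac1{84}\big(\mathcal E_{1,4}\oplus\mathcal B_{4,1}\oplus\mathcal B_{3,0}\oplus\mathcal B_{0,3}\oplus12\,\mathrm{id}\big),\\ \Phi_c&=\tfrac1{84}\big(\mathcal B_{1,4}\oplus\mathcal E_{4,1}\oplus\mathcal E_{3,0}\oplus\mathcal E_{0,3}\oplus12\operatorname{Tr}\big)\end{aligned}\tag{12}$$

are complementary covariant channels. Their minimal output dimensions are $6+3+3+3+2=17$ and $3+6+4+2+1=16$.

**One copy.** By covariance it suffices to consider $R=\operatorname{diag}(x,y)$ with $x+y=1$. The matrix $\mathcal B_{u,v}(R)$ is diagonal, with entries

$$3ux+(u+2v)y,\qquad 2u+v,\qquad (u+2v)x+3uy.$$

The matrix $\mathcal E_{u,v}(R)$ consists of the eigenvalues $3ux$ and $3uy$ and of two $2\times2$ blocks. Both blocks have determinant $9uvxy$, and their traces are

$$(2u+v)x+(u+2v)y,\qquad(u+2v)x+(2u+v)y.$$

Exchanging $u$ and $v$ exchanges the spectra of the two blocks. So the blocks of $\mathcal E_{1,4}$ and those of $\mathcal E_{4,1}$ contribute the same entropy, which we call $h$.

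Put $\eta(t)=-t\log t$ and $[a,b]=\eta(ax+by)+\eta(bx+ay)$. Write $\equiv$ for equality up to a constant independent of $R$. Then $[ta,tb]\equiv t[a,b]$, and

$$\begin{aligned}S(84\,\Phi(R))&\equiv h+[3,0]+[12,6]+[9,3]+[6,0]+[12,0],\\ S(84\,\Phi_c(R))&\equiv h+[9,3]+[12,0]+[9,0]+[6,3]+[6,3].\end{aligned}$$

Both lines reduce to $h+21[1,0]+6[2,1]+3[3,1]$. Thus $I_c(R;\Phi)$ is constant. It vanishes on pure states, and therefore on all states.

**Two copies.** Fix $0<y<1$ and let $X=|{\uparrow}\rangle\langle{\downarrow}|$. Write $p_\uparrow,p_\downarrow$ for the two basis projections. Consider

$$\rho_\epsilon=R\otimes p_\uparrow+\epsilon\,(X\otimes X^\dagger+X^\dagger\otimes X)+\epsilon^2y^{-1}\,p_\uparrow\otimes p_\downarrow.$$

This matrix is positive semidefinite, because it equals $x\,p_\uparrow\otimes p_\uparrow+y|\phi\rangle\langle\phi|$ with $|\phi\rangle=|{\downarrow\uparrow}\rangle+(\epsilon/y)|{\uparrow\downarrow}\rangle$. Normalizing it only multiplies $I_c$ by a positive number.

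Let $\Lambda$ be $\Phi$ or $\Phi_c$, and write $\Lambda^{\otimes2}(\rho_\epsilon)=T_0+\epsilon T_1+\epsilon^2T_2$. If $K$ projects onto $\ker\Lambda(p_\uparrow)$, then $\mathbb 1\otimes K$ projects onto $\ker T_0$. Regard the Stinespring images of $\uparrow$ and $\downarrow$ as matrices $M_\uparrow$ and $M_\downarrow$, so that $\Lambda(|a\rangle\langle b|)=M_aM_b^\dagger$. Since $KM_\uparrow=0$, we have $K\Lambda(X)=0$. In particular, the compression of $T_1$ to $\ker T_0$ vanishes.

By second-order perturbation theory [24, Chapter II], the eigenvalues emerging from zero are $\nu_i\epsilon^2+O(\epsilon^3)$, where $\nu_i\ge0$ and

$$\sum_i\nu_i=\operatorname{Tr}\big[(\mathbb 1\otimes K)(T_2-T_1T_0^{-1}T_1)\big]=y^{-1}\kappa_\Lambda-\gamma_\Lambda c_\Lambda.$$

Here inverses are taken on supports, and

$$\kappa_\Lambda=\operatorname{Tr}[K\Lambda(p_\downarrow)],\qquad c_\Lambda=\operatorname{Tr}[K\Lambda(X)^\dagger\Lambda(p_\uparrow)^{-1}\Lambda(X)],\qquad \gamma_\Lambda=\operatorname{Tr}[\Lambda(X)\Lambda(R)^{-1}\Lambda(X)^\dagger].$$

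The number $\kappa_\Lambda$ is the sum of the slopes, at $y=0$, of those eigenvalues of $\Lambda(R)$ that vanish there. The spectra above give

$$84\,\kappa_\Phi=(3+6+4)+6+12=31,\qquad 84\,\kappa_{\Phi_c}=(12+4+6)+9=31.$$

In each of the five complementary pairs of summands in Eq. (12), at least one member maps $p_\uparrow$ to a matrix that is invertible on its minimal output space. So in every summand where $K\ne0$, the matrix $M_\uparrow$ has full column rank, and $M_\uparrow^\dagger(M_\uparrow M_\uparrow^\dagger)^{-1}M_\uparrow=\mathbb 1$. It follows that $c_\Lambda=\kappa_\Lambda=31/84$ for both channels.

The eigenvalues that stay away from zero contribute an analytic function of $\epsilon$ to the entropy. This function is even, since conjugating the second input by $\operatorname{diag}(i,-i)$ reverses the sign of $\epsilon$. Its value at zero is the same for both channels, by the one-copy identity. Therefore, as $\epsilon\downarrow0$,

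$$I_c(\rho_\epsilon;\Phi^{\otimes2})=\frac{31}{42}\,(\gamma_{\Phi_c}-\gamma_\Phi)\,\epsilon^2\log\frac1\epsilon+O(\epsilon^2).\tag{13}$$

It remains to compute $\gamma$, which is additive over direct sums and homogeneous of degree one in the map. For $uv>0$, the matrix $G$ is invertible, and $\gamma_{\mathcal E_{u,v}}=\operatorname{Tr}\mathcal E_{u,v}(XR^{-1}X^\dagger)$. Next,

$$\mathcal B_{u,v}(X)=\sqrt2(u-v)\big(|0\rangle\langle+|+|-\rangle\langle0|\big).$$

Finally, $\mathcal E_{3,0}(X)$ and $\mathcal E_{0,3}(X)$ are $3$ and $-3$ times the raising operators of spin $3/2$ and spin $1/2$, respectively. This gives the following values.

| Map | $\gamma$ |
|---|---|
| $\mathcal E_{u,v}$ with $uv>0$ | $\dfrac{6u+3v}{y}$ |
| $\mathcal B_{u,v}$ | $2(u-v)^2\left(\dfrac1{3ux+(u+2v)y}+\dfrac1{2u+v}\right)$ |
| $\mathcal E_{3,0}$ | $\dfrac{27}{9y}+\dfrac{36}{3x+6y}+\dfrac{27}{6x+3y}$ |
| $\mathcal E_{0,3}$ | $\dfrac9{6x+3y}$ |
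| $12\,\mathrm{id}$ | $\dfrac{12}{y}$ |
| $12\operatorname{Tr}$ | $0$ |

Summing over Eq. (12), we find

$$84\,(\gamma_\Phi-\gamma_{\Phi_c})=8+\frac3y+\frac6{3-2y}-\frac6{1+2y}-\frac{12}{1+y}-\frac9{2-y}.$$

The right-hand side equals $-16/35$ at $y=3/4$ and $128/35$ at $y=1/4$. By Eq. (13), for small $\epsilon$ the first choice gives positive coherent information for $\Phi^{\otimes2}$, and the second gives positive coherent information for $\Phi_c^{\otimes2}$. ∎
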